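# The sharp order of the step size for forward–backward splitting in Hadamard manifolds of pinched negative curvature

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Mann-type forward–backward method for the sum of an α-inverse-strongly-monotone vector field, defined on the whole manifold, and a monotone vector field with everywhere defined resolvents. Suppose that the sectional curvature lies in $[-\kappa^2,-1]$ and that the curvature tensor satisfies $\|\nabla R\|\le\Lambda$. If a solution exists, the method converges from every initial point for each constant step size $\lambda\le c(\kappa)\,\alpha\,(1+\Lambda)^{-2/7}$. Three-dimensional examples show that the exponent $2/7$ is sharp as $\Lambda\to\infty$, for every $\kappa>1$. Thus no step-size rule based on α and sectional curvature bounds alone is valid, and a published convergence theorem for this method is false. Arbitrarily small variable steps can fail even in the hyperbolic plane. We also give a correction step, requiring no further evaluation of the fields, with which the method converges under the same pinching for all steps in $[\hat\lambda,c(\kappa)\alpha]$, $\hat\lambda>0$, with no bound on $\nabla R$.

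**MSC:** 47H05; 47J25; 53C20; 65K15

**Keywords:** Hadamard manifolds; Inclusion problems; Inverse-strongly-monotone vector field; Forward–backward splitting; Step size

## 1 Introduction

Consider an α-inverse-strongly-monotone operator $A$ and a maximal monotone operator $B$ on a Hilbert space, and the problem of finding $p^*$ with

$$0\in(A+B)(p^*).\tag{1}$$

When (1) is solvable, the forward–backward iteration $p_{n+1}=J^B_\lambda(p_n-\lambda A(p_n))$ converges weakly for $0<\lambda<2\alpha$; see [1–3]. The usual proof rests on the nonexpansiveness of $I-\lambda A$.

Monotone vector fields and their resolvents on Hadamard manifolds were developed in [4–6], and problem (1) was studied in this setting in [7]. Chaipunya, Khammahawong and Kumam [8] introduced inverse-strongly-monotone vector fields and proposed the method

$$q_n=J^B_{\lambda_n}\big(\exp_{p_n}(-\lambda_nA(p_n))\big),\qquad p_{n+1}=\exp_{p_n}\big((1-\gamma_n)\exp_{p_n}^{-1}q_n\big).\tag{2}$$

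Their Theorem 2 asserts convergence on every Hadamard manifold when $0<\hat\lambda\le\lambda_n\le2\alpha$ and $\gamma_n$ stays in a compact subinterval of $(0,1)$. The proof uses an inequality [8, Remark 2] which, applied to a vector and its negative, gives $\exp_p^{-1}q=\exp_p^{-1}r+\mathrm P_{p,r}\exp_r^{-1}q$. This identity forces flatness (compare [9]). Foglia and Colao [10] have shown that a forward step can be expansive in the hyperbolic plane. These facts affect the proof, but they do not decide whether (2) converges.

Several neighbouring cases are understood. Ghirardelli, Owren and Celledoni [11] obtained nonexpansive forward steps in constant curvature under extra hypotheses on $\nabla A$. Cai et al. [12] proved curvature-independent convergence when $B=0$ and $A$ is strongly monotone and Lipschitz. For composite minimization, where the objective function is available as a merit function, see Bergmann et al. [13] and von Koch and Valkonen [14].

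The purpose of this paper is to determine the admissible step sizes for (2) when the sectional curvature lies in $[-\kappa^2,-1]$, the field $A$ is inverse-strongly-monotone on the whole manifold, and the resolvents of $B$ are everywhere defined. Let $\Lambda$ bound the covariant derivative of the curvature tensor. For fixed $\kappa>1$ and large $\Lambda$, the largest constant step that works on all such manifolds satisfies

$$\lambda_{\max}\asymp\alpha\,\Lambda^{-2/7}.\tag{3}$$

Bounds on $\nabla R$ have served as sufficient hypotheses in Riemannian optimization [15]. Here the dependence on such a bound is necessary, and we find its exact order.

The exponent has the following informal explanation. Near a solution, (2) behaves like a variable metric method, whose metric is the Hessian of the squared distance to the forward point. By the second Bianchi identity, the part of this metric of order $\lambda^2$ is harmless. The part of order $\lambda^4$ can push a rotating orbit outward at rate $\lambda^8$. On the other hand, negative curvature forces $A$ to contract at rate $\lambda r^2$ at distance $r$ from the solution. The curvature can oscillate at scale $r=1/\Lambda$, and the two rates balance when $\lambda^7\Lambda^2\approx1$.

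The paper is arranged as follows. Section 2 contains the geometric estimates. Section 3 formulates the problem and proves the forced contraction. In Sect. 4 we prove the convergence of (2) and of a corrected method, and in Sect. 5 we apply these results to minimization problems and variational inequalities. Section 6 gives the examples of divergence and completes the proof of (3).

## 2 Preliminaries

Throughout, $M$ is a Hadamard manifold of finite dimension at least two. We write $\log_p=\exp_p^{-1}$, and $\mathrm P_{q,p}$ for parallel transport along the geodesic from $p$ to $q$. The area spanned by two vectors is $|u\wedge v|$. The sign of $R$ is such that $\sec(u,v)=\langle R(u,v)v,u\rangle$ for orthonormal $u,v$. The map $\log_p$ is 1-Lipschitz, and

$$d^2(y,x)+d^2(y,o)-d^2(x,o)\le2\langle\log_yx,\log_yo\rangle.\tag{4}$$

**Definition 1** For $\kappa\ge1$ and $\Lambda\in[0,\infty]$, let $\mathcal H(\kappa,\Lambda)$ be the class of Hadamard manifolds with $-\kappa^2\le\sec\le-1$ and $\|\nabla R\|\le\Lambda$ in operator norm.

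After scaling, the universal cover of any closed negatively curved manifold belongs to such a class with $\Lambda<\infty$. The positive constants $c,C$ and those implied by $O(\cdot)$ depend only on $\kappa$. In particular, $\|R\|\le C$.

For $v\in T_pM$, let $H(p,v)$ be the Hessian at $p$ of $\frac12d^2(\cdot,\exp_pv)$, and put $N=H-I$. The covariant derivative of the field $p\mapsto\log_pz$ is $-H(p,\log_pz)$. When a base point $o$ is fixed, we put $\hat p=\log_op$ and **identify $T_pM$ with $T_oM$ by $\mathrm P_{p,o}$**. Thus $\log_po=-\hat p$, and $N$ becomes an operator-valued function of $(\hat p,v)\in T_oM\times T_oM$.

The next facts are standard consequences of Hessian comparison, the Gauss lemma and the Jacobi equation [16].

**Proposition 1** *Suppose that $-\kappa^2\le\sec\le0$.*

(i) *$N(p,v)$ is symmetric, $N(p,v)v=0$, and $0\le N(p,v)\le C|v|^2I$. Hence $|N(p,v)\xi|\le C|v|\,|v\wedge\xi|$.*

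(ii) *If $|\hat p|\le3$, the differential $L_p$ of $\log_o$ at $p$ satisfies $L_p^T\hat p=\hat p$ and $\|L_p^{\pm1}-I\|\le C|\hat p|^2$. The covariant derivative of the field $p\mapsto\mathrm P_{p,o}v$ has norm at most $C|\hat p||v|$.*

**Lemma 1** *Suppose that $-\kappa^2\le\sec\le0$ and $\|\nabla R\|\le\Lambda$. Fix $o$ and $0<\tau\le1$.*

(i) *On $\{|\hat p|\le\tau,\ |v|\le\tau\}$, the function $N$ is $C(\tau+\Lambda\tau^2)$-Lipschitz.*

(ii) *For $|b|\le\tau$, the function $W(\hat p)=\int_0^1t\langle N(t\hat p,b)\hat p,\hat p\rangle\,dt$ satisfies, for $|\hat p|\le\tau$,*

$$0\le W(\hat p)\le C\tau^2|\hat p|^2,\qquad|\nabla W(\hat p)-N(\hat p,b)\hat p|\le C(1+\Lambda\tau^3)\,|\hat p|\,|b\wedge\hat p|.$$

*Proof* Let $\chi(t)=\exp_p(tv)$, and let $\Pi_t$ be parallel transport from $o$ to $p$ and then along $\chi$. Put $K(t)a=-\Pi_t^{-1}R(\Pi_ta,\chi')\chi'$. Then

$$H(p,v)=-Y'(0),\qquad\text{where }\ Y''=KY,\quad Y(0)=I,\quad Y(1)=0.\tag{5}$$

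Norms of Jacobi fields are convex, so $\|Y\|\le1$, and therefore $Y=(1-t)I+O(|v|^2)$.

Let a dot denote differentiation in a unit direction $(\xi,\zeta)$ of the variables $(\hat p,v)$. Integrating $(Y^T\dot Y'-Y'^T\dot Y)'=Y^T\dot KY$ gives

$$\dot N=\int_0^1Y^T\dot KY\,dt.$$

By Proposition 1(ii) and the Jacobi equation, the variation field of $\chi$ is $Z=\Pi_t(\xi+t\zeta)+O(\tau^2)$. The covariant variation of $\Pi_t$ is $O(\tau)$, because it is $O(\tau)$ at $t=0$ and its $t$-derivative is $R(\chi',Z)\Pi_t$. Since $\chi'=\Pi_tv$, we obtain

$$\dot Ka=-\Pi_t^{-1}(\nabla_ZR)(\Pi_ta,\chi')\chi'+O\big((|v||\zeta|+\tau|v|^2)|a|\big).$$

This proves (i).

Now take $\zeta=0$. For unit vectors $\xi,\eta$, with derivatives taken in $\hat p$,

$$(\partial_\xi N)\eta=-\int_0^1(1-t)^2\,\Pi_t^{-1}(\nabla_{\Pi_t\xi}R)(\Pi_t\eta,\chi')\chi'\,dt+O\big((\tau+\Lambda\tau^2)|v|^2\big).$$

By the second Bianchi identity,

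$$(\partial_\xi N)\eta-(\partial_\eta N)\xi=\int_0^1(1-t)^2\frac d{dt}\Big[\Pi_t^{-1}R(\Pi_t\xi,\Pi_t\eta)\chi'\Big]dt+O\big((\tau+\Lambda\tau^2)|v|^2\big).$$

After an integration by parts, this vector has norm at most $C(1+\Lambda\tau^3)|v|$. It is orthogonal to $v$, since $N(\cdot,v)$ is symmetric and annihilates $v$.

Take $v=b$ and consider the one-form $\omega=\langle N(\hat p,b)\hat p,\cdot\rangle$ on $T_oM$. Then

$$|d\omega(\xi,\eta)|=\big|\langle\hat p,(\partial_\xi N)\eta-(\partial_\eta N)\xi\rangle\big|\le C(1+\Lambda\tau^3)|b\wedge\hat p|.$$

The function $W$ is the radial primitive of $\omega$, so $(dW-\omega)_{\hat p}(\eta)=\int_0^1t\,d\omega_{t\hat p}(\eta,\hat p)\,dt$. This gives the gradient estimate in (ii). The bounds on $W$ follow from Proposition 1(i). □

## 3 Problem formulations

**Definition 2** ([4, 5, 8]) A multivalued vector field $B$ is *monotone* if $\langle u,\log_pq\rangle+\langle v,\log_qp\rangle\le0$ for all $u\in B(p)$ and $v\in B(q)$. A single-valued field $A$ is *α-inverse-strongly-monotone*, where $\alpha>0$, if

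$$\langle A(p),\log_pq\rangle+\langle A(q),\log_qp\rangle\le-\alpha|A(p)-\mathrm P_{p,q}A(q)|^2.\tag{6}$$

We consider problem (1) under the following assumptions.

- **(H1)** $A$ is α-inverse-strongly-monotone on all of $M$.
- **(H2)** $B$ is monotone, and for all $\lambda>0$ and $z\in M$ there is a point $q=J^B_\lambda(z)$ with $\log_qz\in\lambda B(q)$.
- **(H3)** $S=(A+B)^{-1}(\mathbf 0)$ is nonempty.

Assumption (H2) is needed to define (2); see [17] for its relation to maximality. The resolvent is single-valued and nonexpansive [6], and $A$ is $1/\alpha$-Lipschitz. The fixed points of $p\mapsto J^B_\lambda(\exp_p(-\lambda A(p)))$ form the set $S$.

The graph of $B$ is closed. Indeed, let $(p,v)$ lie in its closure, and put $z=\exp_pv$ and $q=J_1^B(z)$. Monotonicity and (4) give

$$d^2(p,q)\le\langle\log_pz,\log_pq\rangle+\langle\log_qz,\log_qp\rangle\le0,$$

so $q=p$ and $v\in B(p)$.

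The next lemma shows that negative curvature strengthens (6). For gradients in hyperbolic space, part (i) is contained in [18, Proposition 51], where the holonomy argument is credited to Petrunin.

**Lemma 2** *Let $M\in\mathcal H(\kappa,\infty)$ and assume (H1). Then:*

(i) *$|A|\le C/\alpha$ on $M$;*

(ii) *for every base point $o$ and every $p$ with $|\hat p|\le3$,*

$$\langle A(p)-A(o),\hat p\rangle\ge c\,\alpha\big(|A(p)-A(o)|^2+|\hat p|^2\,|A(o)\wedge\hat p|^2\big).$$

*Proof* Along a smooth curve $\varrho$, the field $A$ is Lipschitz. Passing to the limit in (6) gives $\langle D_tA,\varrho'\rangle\ge\alpha|D_tA|^2$ almost everywhere. Hence, for a parallel field $E$ along $\varrho$,

$$\frac d{dt}\langle A,E\rangle\ge-\frac{|E-\varrho'|^2}{4\alpha}.\tag{7}$$

Let $\chi:[0,r]\to M$, $0<r\le3$, be the unit-speed geodesic from $p$ to $o$, with tangent $T$. Put

$$m=\langle A(o),T\rangle-\langle A(p),T\rangle=r^{-1}\langle A(p)-A(o),\hat p\rangle.$$

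Write $A(o)=a_1T-a_2\nu$, where $a_2\ge0$ and $\nu$ is a parallel unit normal field along $\chi$. For $0\le s\le1$, consider the curves from $p$ to $o$

$$\varrho_s(t)=\exp_{\chi(t)}\big(s\phi(t)\nu\big),\qquad\phi(t)=t(r-t)/r.$$

Let $E,F$ be parallel along $\varrho_s$, with initial values $T,\nu$.

We have $|\partial_s\varrho|=\phi$ and $D_s\partial_s\varrho=0$, and the Jacobi equation gives $|\partial_t\varrho|+|D_s\partial_t\varrho|\le C$. Since $D_tD_sE=R(\partial_t\varrho,\partial_s\varrho)E$, and similarly for $F$, we get $|D_sE|+|D_sF|\le Cr^2$. Consequently,

$$|E-\partial_t\varrho|\le Cs,\qquad|\partial_s\varrho-\phi F|\le Cs\phi.$$

For $s\le s_0(\kappa)$, it follows that

$$\partial_t\langle D_sE,F\rangle=\phi\,\big({-\sec(E,F)}+O(s)\big)\ge\phi/2.$$

At the fixed endpoint $t=r$, this gives $\langle\partial_sE,F\rangle\ge r^2/12$, while $F=\nu+O(sr^2)$. After decreasing $s_0$, we have there

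$$\langle E,\nu\rangle\ge\frac{sr^2}{24},\qquad|\langle E,T\rangle-1|=\tfrac12|E-T|^2\le Cs^2r^4.$$

Integrating (7) along $\varrho_s$ now yields

$$m\ge\frac{a_2sr^2}{24}-Cs^2\Big(\frac r\alpha+|a_1|r^4\Big),\qquad0\le s\le s_0.\tag{8}$$

To prove (i), choose $p$ with $r=1$ and $\hat p\perp A(o)$. Then $a_1=0$, $a_2=|A(o)|$ and $m\le1/\alpha$, and we take $s=s_0$.

For general $p$, part (i) bounds the last term of (8) by $Cs^2r/\alpha$. It also allows the choice $s=c\alpha a_2r\le s_0$, which gives

$$rm\ge c\alpha a_2^2r^4=c\alpha r^2|A(o)\wedge\hat p|^2.$$

Averaging this inequality with (6) proves (ii). □

## 4 Mann-type splitting method

In this section $M\in\mathcal H(\kappa,\infty)$, (H1)–(H3) hold, and $\sigma=\lambda/\alpha$ is smaller than a suitable constant depending on $\kappa$. We first examine one step. For $x\in M$, put

$$u=-\lambda A(x),\quad z=\exp_xu,\quad y=J^B_\lambda(z),\quad\delta=d(x,y),\quad\bar\delta=\min\{\delta,1\},$$

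$$x_t=\exp_x(t\log_xy),\qquad v_t=\log_{x_t}z,\qquad w=\log_yx-\log_yz+\mathrm P_{y,x}u.$$

By Lemma 2, $|u|\le C\sigma$. Since $\log_y$ is 1-Lipschitz, $|w|\le2|u|$. Differentiating the field $\log_{x_t}x-v_t+\mathrm P_{x_t,x}u$ along $x_t$ gives

$$w=\int_0^1\mathrm P_{y,x_t}N(x_t,v_t)x_t'\,dt,\qquad\text{so}\qquad|w|\le C(\delta+\sigma)^2\delta.$$

Using this bound for $\delta\le\sigma^{1/4}$ and $|w|\le C\sigma$ otherwise, we obtain

$$|w|\le C\sigma^{1/2}\bar\delta.\tag{9}$$

If $o\in S$, the monotonicity of $B$ gives

$$\langle\log_yz,\log_yo\rangle\le\lambda\langle A(o),\log_oy\rangle.\tag{10}$$

The tangential component of $A$ is nondecreasing along the geodesic from $o$ to $y$. Therefore (10) remains true when $o$ is replaced by any point of this geodesic. We denote by $o'$ the point of this geodesic with $d(o',y)=\min\{d(o,y),1\}$.

**Lemma 3** *Let $o$ be any point that satisfies (10) and $d(o,y)\le1$. With base point $o$, put $b=-\lambda A(o)$, $r=|\hat x|$ and $\Delta=|u-b|+r|b\wedge\hat x|$.*

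(i) *$\langle\log_yx-w,\log_yo\rangle\le C\sigma\bar\delta^2$.*

(ii) *If $\delta\ge\sigma^{1/4}$, then $\langle\log_yx,\log_yo\rangle\le C\sigma^{1/2}\bar\delta^2$.*

(iii) *If $\delta\le\sigma^{1/4}$, then*

$$\langle\log_yx,\log_yo\rangle\le-\frac{c\Delta^2}\sigma-\int_0^1\langle N(x_t,v_t)\hat x_t,x_t'\rangle\,dt+C\sigma^{1/2}\delta^2.\tag{11}$$

*If also $r>0$, the right-hand side is at most $C(\sigma^{1/4}+\sigma^3/r^2)\delta^2$.*

*Proof* Define $F(t)=-\langle\mathrm P_{x_t,x}u,\log_{x_t}o\rangle-\langle b,\hat x_t\rangle$. By (10), the left-hand side of (i) is at most $F(1)$. Since $F(1)\le C\sigma$, part (i) holds when $\delta\ge1$.

Let $\delta\le1$. Lemma 2(ii) gives $F(0)\le-c\Delta^2/\sigma$. Moreover,

$$F'(t)=\big\langle H(x_t,\log_{x_t}o)\mathrm P_{x_t,x}u-L_{x_t}^Tb,\ x_t'\big\rangle.$$

By Proposition 1, $|\mathrm P_{x_t,x}u-b|\le|u-b|+C\sigma\delta$. The operators $H(x_t,\log_{x_t}o)$ and $L_{x_t}^T$ both fix $\hat x_t$ and equal $I+O(|\hat x_t|^2)$. Their values at $b$ thus differ by at most $C|\hat x_t||b\wedge\hat x_t|$. Since $|\hat x_t-\hat x|\le\delta$,

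$$|\hat x_t|\,|b\wedge\hat x_t|\le r|b\wedge\hat x|+C\sigma\delta.\tag{12}$$

Hence $|F'|\le C(\Delta+\sigma\delta)\delta$. Young's inequality gives

$$F(1)\le-c\Delta^2/\sigma+C\sigma\delta^2,\tag{13}$$

which proves (i). Part (ii) follows from (i) and $|w|\le C\sigma$.

Let $\delta\le\sigma^{1/4}$. We have $\mathrm P_{x_t,y}\log_yo=-\hat x_t+O(\delta)$ and $\|N(x_t,v_t)\|\le C\sigma^{1/2}$. Insert these facts into the integral formula for $\langle w,\log_yo\rangle$ and add (13). This gives (11).

Finally,

$$|v_t|\le C\sigma+\delta,\qquad|v_t-b|\le|u-b|+C\delta.\tag{14}$$

Proposition 1(i) therefore implies

$$|N(x_t,v_t)\hat x_t|\le C\sigma|b\wedge\hat x|+C\sigma^{1/4}(|u-b|+\delta)\le C\sigma\Delta/r+C\sigma^{1/4}(\Delta+\delta).$$

The last assertion follows from Young's inequality. □

**Lemma 4** *Let $\epsilon=1/(10\kappa)$. If $\tilde w\in T_yM$ satisfies $|\tilde w|\le\epsilon\bar\delta$ and $\langle\log_yx-\tilde w,\log_yo'\rangle\le\epsilon\bar\delta^2$, then*

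$$\cosh d(\exp_y\tilde w,o)\le\cosh d(x,o)-\delta^2/4.$$

*Proof* We may assume $\delta>0$. Let $f=\cosh d(\cdot,o)$. Then $|\operatorname{grad}f|\le f$, and Hessian comparison gives $fI\le\operatorname{Hess}f\le\kappa fI$. Hence

$$f(x)\ge f(y)\cosh\delta+\frac{\sinh\delta}\delta\langle\operatorname{grad}f(y),\log_yx\rangle,$$

$$f(\exp_y\tilde w)\le f(y)+\langle\operatorname{grad}f(y),\tilde w\rangle+2\kappa f(y)|\tilde w|^2.$$

Also $\operatorname{grad}f(y)=-\beta\log_yo'$ with $0\le\beta\le f(y)$. Subtracting, we get

$$\frac{f(x)-f(\exp_y\tilde w)}{f(y)}\ge\cosh\delta-1-\epsilon\Big(\frac{\sinh\delta}\delta-1\Big)-\epsilon\bar\delta^2\frac{\sinh\delta}\delta-2\kappa\epsilon^2\bar\delta^2.$$

The last three terms are at most $\epsilon$, $3\epsilon$ and $4\kappa\epsilon^2$ times $\cosh\delta-1$ in absolute value. The right-hand side is therefore at least $(\cosh\delta-1)/2\ge\delta^2/4$. □

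**Lemma 5** *There are constants $c_0,C_1$, depending only on $\kappa$, with the following property. Suppose that $\|\nabla R\|\le\Lambda$ and $\sigma\le c_0(1+\Lambda)^{-2/7}$. Let $o\in S$, $\rho=C_1\sigma^{3/2}$ and $\theta\in[0,1]$.*

(i) *If $d(x,o)\ge\rho$, then $\cosh d(x_\theta,o)\le\cosh d(x,o)-\theta\delta^2/4$.*

(ii) *Let $V(p)=\frac12|\hat p|^2+W(\hat p)$, where $W$ is given by Lemma 1 with $b=-\lambda A(o)$. If $d(x,o)\le2\rho$, then*

$$V(x_\theta)\le V(x)-\theta\delta^2/4.$$

*Moreover, $\frac12|\hat p|^2\le V(p)\le|\hat p|^2$ on the geodesic from $x$ to $y$.*

*Proof* (i) Apply Lemma 3 at $o'$. If $o'\ne o$ and $\delta\le\sigma^{1/4}$, then $d(x,o')\ge1/2$. In every case we obtain

$$\langle\log_yx,\log_yo'\rangle\le C(\sigma^{1/4}+C_1^{-2})\bar\delta^2.$$

Fix $C_1$ large, and then take $c_0$ small. Lemma 4 applies with $\tilde w=0$, and the convexity of $\cosh d(\cdot,o)$ gives (i).

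(ii) Since $|u-b|\le\sigma r$, nonexpansiveness of the resolvent and the Jacobi equation give $d(y,o)\le d(z,\exp_ob)\le Cr$. Hence

$$\delta,\ |\hat x_t|\le Cr\le C\sigma^{3/2},\qquad|v_t|\le C\sigma.$$

So Lemma 3(iii) applies, and Lemma 1 applies with $\tau=C\sigma$. The bounds on $V$ follow.

Put $\mu=(1+\Lambda)\sigma^{7/2}\le c_0^{7/2}$ and $\zeta=N(\hat x,b)\hat x$. From Lemma 1, (12) and (14),

$$N(x_t,v_t)\hat x_t=\zeta+O\big((\sigma+\mu)(\Delta+\delta)\big),$$

$$\nabla W(\hat x_t)=\zeta+O\big((1+\Lambda\sigma^3)\Delta+(\sigma+\mu)\delta\big).$$

By Proposition 1, both $x_t'$ and $d\hat x_t/dt$ equal $\log_xy+O(r^2\delta)$, and $r^2|\zeta|\le C\Delta$. Therefore, with $\mathcal E=C(1+\Lambda\sigma^3)\Delta\delta+C(\sigma+\mu)\delta^2$,

$$W(\hat x_\theta)-W(\hat x)\le\theta\big(\langle\zeta,\log_xy\rangle+\mathcal E\big),$$

$$-\int_0^1\langle N(x_t,v_t)\hat x_t,x_t'\rangle\,dt\le-\langle\zeta,\log_xy\rangle+\mathcal E.$$

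Combine these inequalities with (4), (11) and the convexity of $d^2(\cdot,o)$. The terms containing $\zeta$ cancel, and

$$\begin{aligned}V(x_\theta)-V(x)&\le\theta\Big(-\frac{\delta^2}2-\frac{c\Delta^2}\sigma+2\mathcal E+C\sigma^{1/2}\delta^2\Big)\\&\le\theta\delta^2\Big(-\frac12+C\big(\sigma(1+\Lambda\sigma^3)^2+\sigma^{1/2}+\mu\big)\Big).\end{aligned}$$

Since $\sigma(1+\Lambda\sigma^3)^2\le2\sigma+2\mu^2$, a small choice of $c_0$ completes the proof. □

**Theorem 1** *Let $M\in\mathcal H(\kappa,\Lambda)$ with $\Lambda<\infty$, and assume (H1)–(H3). Choose $p_0\in M$ and define $\{p_n\}$ by (2), where*

(i) *$0\le\gamma_n\le\bar\gamma<1$ for all $n$;*

(ii) *$\lambda_n=\lambda$ for all $n$, and $0<\lambda\le c_0(\kappa)\,\alpha\,(1+\Lambda)^{-2/7}$.*

*Then $\{p_n\}$ converges to a solution of (1).*

*Proof* Fix $o\in S$. If $d(p_n,o)\ge\rho$ for all $n$, then Lemma 5(i) applies at every step.

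Otherwise $d(p_{n_0},o)<\rho$ for some $n_0$, and so $V(p_{n_0})\le\rho^2$. By induction, Lemma 5(ii) shows that $d^2(p_n,o)\le2V(p_n)\le2\rho^2$ and that $V(p_n)$ is nonincreasing for $n\ge n_0$.

In either case, $\{p_n\}$ is bounded and $\sum_nd^2(p_n,q_n)<\infty$. By continuity, any cluster point $p^*$ is a fixed point of the forward–backward map, so $p^*\in S$.

Now repeat the argument with $o=p^*$. The second case occurs, so $V(p_n)$ is eventually nonincreasing. It tends to zero along a subsequence, and hence $p_n\to p^*$. □

The vector $w$ vanishes in Euclidean space. Adding it to the backward step removes both the dependence on $\Lambda$ and the restriction to constant steps. The idea of correcting a splitting step goes back to Tseng [19], and the form of our update resembles the corrected extragradient step of [20]. Here $A$ is evaluated only once per iteration.

**Theorem 2** *There is $c_1=c_1(\kappa)>0$ with the following property. Let $M\in\mathcal H(\kappa,\infty)$ and assume (H1)–(H3). Choose $p_0\in M$ and define*

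$$\begin{aligned}z_n&=\exp_{p_n}(-\lambda_nA(p_n)),\qquad q_n=J^B_{\lambda_n}(z_n),\\ w_n&=\log_{q_n}p_n-\log_{q_n}z_n-\lambda_n\mathrm P_{q_n,p_n}A(p_n),\\ p_{n+1}&=\exp_{p_n}\big((1-\gamma_n)\log_{p_n}\exp_{q_n}w_n\big),\end{aligned}\tag{15}$$

*where $0\le\gamma_n\le\bar\gamma<1$ and $0<\hat\lambda\le\lambda_n\le c_1\alpha$. Then $d(p_n,o)$ is nonincreasing for every $o\in S$, and $\{p_n\}$ converges to a solution of (1).*

*Proof* Let $o\in S$. By (9) and Lemma 3(i) at $o'$, Lemma 4 applies with $\tilde w=w_n$ when $c_1$ is small. By convexity,

$$\cosh d(p_{n+1},o)\le\cosh d(p_n,o)-\tfrac14(1-\bar\gamma)\,d^2(p_n,q_n).$$

Thus $\{p_n\}$ is bounded, $d(p_n,q_n)\to0$ and $w_n\to0$. Moreover,

$$-\mathrm P_{q_n,p_n}A(p_n)+\lambda_n^{-1}(\log_{q_n}p_n-w_n)\in B(q_n).$$

Since the graph of $B$ is closed, any cluster point $p^*$ belongs to $S$. The sequence $d(p_n,p^*)$ is nonincreasing, so it tends to zero. □

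## 5 Applications

We use the following observation here and in Sect. 6. If a $C^1$ field satisfies

$$\langle\nabla_vA,v\rangle\ge\alpha|\nabla_vA|^2\qquad\text{for all }v\in TM,\tag{16}$$

then (H1) follows by integration along geodesics and the Cauchy–Schwarz inequality.

### 5.1 Convex minimization problems

Let $\phi$ be a $C^2$ function with $0\le\operatorname{Hess}\phi\le LI$ on $M$, and let $\varphi$ be proper, lower semicontinuous and geodesic convex. Then $A=\operatorname{grad}\phi$ satisfies (16) with $\alpha=1/L$. The field $B=\partial\varphi$ satisfies (H2), its resolvent being the proximal map.

Suppose that $\phi+\varphi$ has a minimizer and that $M\in\mathcal H(\kappa,\Lambda)$ with $\Lambda<\infty$. By Theorem 1, the proximal gradient iterates with constant step $\lambda\le c_0L^{-1}(1+\Lambda)^{-2/7}$ converge to a minimizer. The sublevel sets need not be bounded.

### 5.2 Variational inequalities

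Let $\Gamma$ be nonempty, closed and geodesic convex, and let $A$ satisfy (H1). The normal cone field of $\Gamma$ satisfies (H2), with resolvent the projection $P_\Gamma$. Suppose that the problem

$$\text{find }p^*\in\Gamma\text{ such that }\langle A(p^*),\log_{p^*}q\rangle\ge0\text{ for all }q\in\Gamma$$

has a solution. Under the curvature and parameter assumptions of Theorems 1 and 2, respectively, the methods (2) and (15) with $J^B_\lambda=P_\Gamma$ converge to a solution.

## 6 Examples of divergence

### 6.1 Sharpness of the exponent

**Theorem 3** *Let $\kappa>1$. There are $\sigma_1,C_2>0$, depending only on $\kappa$, such that for each $0<\sigma\le\sigma_1$ the following holds. There exist a three-dimensional $M\in\mathcal H(\kappa,C_2\sigma^{-7/2})$, smooth fields $A,B$ satisfying (H1)–(H3) with $S=\{o\}$, and a nonempty open set of initial points, for which the sequence (2) with $\lambda_n=\sigma\alpha$ stays at a positive distance from $o$, whatever the choice of $\gamma_n\in[0,1)$.*

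*Proof* We use small parameters $\varepsilon,\omega,\lambda,\nu$. The implied constants do not depend on them.

**Step 1: the manifold.** Write $\xi\in\mathbb R^2$ in polar coordinates $(\varrho,\vartheta)$, and let $\xi^\perp=(-\xi_2,\xi_1)$. Choose a smooth function $\eta$, compactly supported in $\{1/2<\varrho<3\}$, such that

$$\eta=(\varrho-j)\cos\vartheta-\tfrac12(-1)^j(\varrho-j)^2\sin\vartheta\qquad\text{near }\varrho=j,\quad j=1,2.$$

For $\beta>0$, put $\varphi=\frac12|\xi|^2+\beta\eta$, with gradient $\varphi'$ and Hessian $\varphi''$. Let $\bar\Theta(\varrho)$ be the mean, over the circle of radius $\varrho$, of

$$\Theta(\xi)=\langle(\varphi'')^2\xi,\xi^\perp\rangle=(\operatorname{tr}\varphi'')\langle\varphi''\xi,\xi^\perp\rangle.$$

On the circle $\varrho=j$,

$$\langle\varphi''\xi,\xi^\perp\rangle=-j\beta\sin\vartheta,\qquad\operatorname{tr}\varphi''=2-(-1)^j\beta\sin\vartheta+j^{-1}\beta\cos\vartheta.$$

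Hence

$$\bar\Theta(1)=-\beta^2/2,\qquad\bar\Theta(2)=\beta^2.\tag{17}$$

Let $s\in\mathbb R^2$ be normal coordinates on the hyperbolic plane $(\mathbb H^2,g_0)$. Define

$$M=\mathbb H^2\times\mathbb R,\qquad g=g_0+h(s)^2ds_3^2,\qquad h(s)=\cosh|s|+\beta\varepsilon^2\eta(s/\varepsilon).$$

This metric is complete, and it is hyperbolic outside $\{\varepsilon/2\le|s|\le3\varepsilon\}$. By the curvature formulas for warped products [21], its sectional curvatures lie between the least and the greatest of $-1$ and the eigenvalues of $-\operatorname{Hess}h/h$. They therefore lie in $[-1-C'\beta,-1+C'\beta]$, with $C'$ absolute. The same formulas give $\|\nabla R\|\le C/\varepsilon$.

Fix $\beta$ with $C'\beta<1/2$ and $(1+C'\beta)/(1-C'\beta)\le\kappa^2$. A constant multiple of $g$ then belongs to $\mathcal H(\kappa,C/\varepsilon)$. Such a rescaling changes neither (H1)–(H3) nor the iteration, so we continue to work with $g$.

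**Step 2: the fields.** Let $o=(0,0)$ and $d=d(\cdot,o)$. Put $X=\partial/\partial s_3$ and $\Omega=(s^\perp,0)$. The field $X$ is Killing, and $\|\nabla X\|=|\operatorname{grad}h|\le Cd$ for $d\le2$. On the same ball, $\Omega$ and $\nabla\Omega$ are bounded. The symmetric part of $\nabla\Omega$ has norm $|\Omega h|/h\le Cd^2$.

Choose a smooth cutoff $a$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $0<\omega\le\lambda$, define

$$G=m\tanh^3(d)\operatorname{grad}d,\qquad A=G-a(d)X,\qquad B=G+a(d)\big(X+\lambda^{-1}\omega\,\Omega\big).$$

The field $G$ is a smooth gradient. Hessian comparison gives $0\le\nabla G\le CmI$ on $M$, and $cm\,d^2I\le\nabla G\le Cm\,d^2I$ for $d\le2$.

Fix $m$ so large that the symmetric parts of $\nabla A$ and $\nabla B$ are at least $d^2I$ for $d\le2$. On that ball $\|\nabla A\|\le Cd$, and outside it $\nabla A=\nabla B=\nabla G$. Hence (16) holds with a constant $\alpha>0$ depending only on $\kappa$, and $B$ is monotone.

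The smooth field $p\mapsto\lambda B(p)-\log_pz$ points outward on large spheres about $z$, so it has a zero. This proves (H2). Finally, $A+B$ is monotone, vanishes at $o$, and is strictly monotone near $o$. Thus $S=\{o\}$.

We now set

$$\lambda=\sigma\alpha,\qquad\omega=\nu^2\lambda^4,\qquad\varepsilon^2=\nu^3\lambda^7,\tag{18}$$

where $\nu\in(0,1)$ will be a small constant and $\lambda\le\nu$. Each of $\lambda\varepsilon$, $\varepsilon^2$ and $\lambda^6$ is then at most $\omega$.

**Step 3: the Hessian.** Use the coordinates $(\xi,\xi_3)=(s,s_3)/\varepsilon$, and let $x$ satisfy $|\xi|\le3$ and $|\xi_3|\le1$. Where $|s|=O(\varepsilon)$, the metric in the coordinates $(s,s_3)$ is $I+O(\varepsilon^2)$ and its Christoffel symbols are $O(\varepsilon)$. There we also have

$$\operatorname{grad}h=\varepsilon\varphi'(\xi)+O(\varepsilon^3),\qquad\operatorname{Hess}h=\varphi''(\xi)+O(\varepsilon^2).$$

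Along the geodesic $\exp_x(t\lambda X)$, $0\le t\le1$, the quantity $h^2s_3'$ is constant and $D_ts'=(s_3')^2h\operatorname{grad}h$. Therefore

$$\xi(t)=\xi+\tfrac12\lambda^2t^2\varphi'(\xi)+O(\lambda^4).$$

Parallel transport along this geodesic is $I+O(\lambda\varepsilon)$. The operator $K$ in (5) is consequently

$$K(t)=\operatorname{diag}\big(\lambda^2\varphi''+\tfrac12\lambda^4t^2\varphi'''[\varphi'],\ 0\big)+O(\lambda^6).$$

Here $\varphi'''[\varphi']$ is the derivative of $\varphi''$ in the direction $\varphi'$, and all derivatives are evaluated at $\xi$.

The upper block of $Y$ is $(1-t)I+\frac16\lambda^2\big((1-t)^3-(1-t)\big)\varphi''+O(\lambda^4)$. Substituting into $H=I+\int_0^1(1-t)KY\,dt$ gives $H(x,\lambda X)=\operatorname{diag}(H_0,1)+O(\lambda^6)$, where

$$H_0=I+\frac{\lambda^2}3\varphi''+\lambda^4\Big(\frac{\varphi'''[\varphi']}{60}-\frac{(\varphi'')^2}{45}\Big).$$

Since the Hessian of $\frac12|\varphi'|^2$ is $(\varphi'')^2+\varphi'''[\varphi']$, we may write

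$$H_0=\Psi''-\frac{7\lambda^4}{180}(\varphi'')^2,\qquad\Psi=\frac{|\xi|^2}2+\frac{\lambda^2}3\varphi+\frac{\lambda^4}{120}|\varphi'|^2.\tag{19}$$

**Step 4: one iteration.** Let $z,y,x_t$ be as in Sect. 4, and put $F(p)=\lambda B(p)-\log_pz$. Then

$$F(y)=0,\qquad F(x)=\omega\Omega(x)+2\lambda G(x)=O(\omega\varepsilon).$$

The symmetric part of $\nabla F=\lambda\nabla B+H(p,\log_pz)$ is at least $I$. Hence $d(x,y)\le|F(x)|\le C\omega\varepsilon$.

On the geodesic from $x$ to $y$ we have $\lambda\nabla B=O(\lambda\varepsilon+\omega)=O(\omega)$. In a parallel frame, $\log_pz=\lambda X(x)+O(\omega\varepsilon)$. Apply Lemma 1(i) with base point $x$, $\tau=C\lambda$ and $\Lambda=C/\varepsilon$. It gives

$$H(p,\log_pz)-H(x,\lambda X)=O\big((\lambda+\lambda^2/\varepsilon)\,\omega\varepsilon\big)=O(\omega).$$

Integrating $\nabla F$ from $x$ to $y$, we conclude that

$$\log_xy=-\operatorname{diag}(H_0^{-1},1)F(x)+O(\omega^2\varepsilon).$$

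Also $G(x)=m\varepsilon^3(|\xi|^2+\xi_3^2)(\xi,\xi_3)+O(\varepsilon^5)$. Thus, for $0<\theta\le1$, the coordinates $(\xi^+,\xi_3^+)$ of $x_\theta$ satisfy

$$\xi^+-\xi=-\theta\big[\omega H_0^{-1}\xi^\perp+O(\omega^2+\lambda\varepsilon^2)\big],\tag{20}$$

$$\xi_3^+-\xi_3=-\theta\big[2m\lambda\varepsilon^2(|\xi|^2+\xi_3^2)\xi_3+O(\omega^2)\big].\tag{21}$$

**Step 5: an invariant region.** On the annulus $1/2\le|\xi|\le3$, choose a smooth $U$ with $\partial_\vartheta U=-\frac7{180}(\Theta-\bar\Theta)$. This is possible because the right-hand side has mean zero on every circle. Put

$$\mathcal V=\langle\xi,\Psi'\rangle-\Psi+\lambda^4U=\tfrac12|\xi|^2+O(\lambda^2).$$

By (19), $\nabla\mathcal V=H_0\xi+\lambda^4\big(\frac7{180}(\varphi'')^2\xi+\nabla U\big)$. Since $H_0=I+O(\lambda^2)$ is symmetric,

$$\langle\nabla\mathcal V,H_0^{-1}\xi^\perp\rangle=\tfrac7{180}\lambda^4\bar\Theta(|\xi|)+O(\lambda^6).$$

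Inserting (18) into (20) and (21) now gives

$$\mathcal V(\xi^+)-\mathcal V(\xi)=-\theta\nu^2\lambda^8\Big[\tfrac7{180}\bar\Theta(|\xi|)+O(\nu)\Big],$$

$$\xi_3^+-\xi_3=-\theta\nu^3\lambda^8\Big[2m(|\xi|^2+\xi_3^2)\xi_3+O(\nu)\Big].$$

Fix $\nu$ sufficiently small. By (17), $\mathcal V$ increases in a fixed neighbourhood of $|\xi|=1$ and decreases in a fixed neighbourhood of $|\xi|=2$. For small $\lambda$, the quantity $|\xi_3|$ decreases when $1/2\le|\xi_3|\le1$.

Each step changes the coordinates by only $O(\omega)$. Hence, for all sufficiently small $\lambda$, the region

$$\{\,1/2\le|\xi|\le3,\quad1/2\le\mathcal V(\xi)\le2,\quad|\xi_3|\le1\,\}$$

is invariant under $x\mapsto x_\theta$ for every $\theta\in(0,1]$. It is compact, has nonempty interior, and does not contain $o$. Finally, $C/\varepsilon=C\nu^{-3/2}(\sigma\alpha)^{-7/2}$, which is the required bound on $\nabla R$. □

Let $\sigma^*(\kappa,\Lambda)$ be the supremum of the numbers $\bar\sigma\ge0$ such that the conclusion of Theorem 1 holds for every constant step $0<\lambda\le\bar\sigma\alpha$, every $M\in\mathcal H(\kappa,\Lambda)$, all data satisfying (H1)–(H3), and all $0\le\gamma_n\le\bar\gamma<1$. Theorems 1 and 3 give the precise form of (3).

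**Corollary 1** *For every $\kappa>1$ there are $c,C,\Lambda_0>0$ such that*

$$c\,\Lambda^{-2/7}\le\sigma^*(\kappa,\Lambda)\le C\,\Lambda^{-2/7}\qquad\text{for }\Lambda_0\le\Lambda<\infty.$$

*In particular, $\sigma^*(\kappa,\infty)=0$.*

*Remark 1* Multiplying the metric in Theorem 3 by a large constant makes $\|R\|$ and $\|\nabla R\|$ arbitrarily small, without changing α or the iteration. So the hypothesis $\sec\le-1$ in Theorem 1 cannot be replaced by $\sec\le0$.

### 6.2 Variable step sizes

The next example shows that the step size in Theorem 1 cannot be allowed to vary freely, even when $\nabla R=0$.

**Example 1** Let $M=\mathbb H^2$ and $o\in M$. Let $X$ generate unit-speed translation along a geodesic through $o$, and let $\Omega$ generate rotation about $o$. With $G$ and $a$ as in Step 2, put

$$A=G-a(d)X,\qquad B=G+a(d)(X+\omega\Omega),\qquad0<\omega\le1.$$

The argument of Step 2 gives (H1)–(H3), with α independent of $\omega$ and $S=\{o\}$.

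*For any two sufficiently small steps $\lambda'<\lambda''$, there is $\omega>0$ with the following property. For every $p_0\ne o$ and all $\gamma_n\in[0,1)$, some choice of $\lambda_n\in\{\lambda',\lambda''\}$ prevents (2) from converging to $o$.*

To see this, use normal coordinates $v=(v_1,v_2)$ with $X(o)=(0,1)$. We have $\nabla A(o)=0$ and $\nabla_vB(o)=\omega v^\perp$. Also $H(o,\lambda X)=\operatorname{diag}(k,1)$, where $k=\lambda\coth\lambda$. Implicit differentiation of $\lambda B(y)=\log_yz$ shows that the forward–backward map has differential

$$v\mapsto v+\lambda\omega\,(v_2/k,\,-v_1)+O(\omega^2|v|)$$

at $o$. Let $k'<k''$ correspond to $\lambda',\lambda''$, and fix $\bar k\in(k',k'')$. Use the step $\lambda'$ when $v_1v_2\ge0$, and $\lambda''$ otherwise. Consider

$$\mathcal V(v)=\bar kv_1^2+v_2^2+\mu\,v_1v_2(v_2^2-v_1^2)/|v|^2.$$

In the direction $(v_2/k,-v_1)$, the first two terms have derivative $2v_1v_2(\bar k/k-1)$, which is positive off the axes. The last term has positive derivative on the axes, for both values of $k$. By homogeneity and compactness, for small $\mu>0$ the function $\mathcal V$ is positive definite and its derivative is at least a positive multiple of $|v|^2$.

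Hence, for small $\omega$, each iteration increases $\mathcal V$ in a punctured neighbourhood of $o$. As in Step 4, $d(p_n,q_n)\le\lambda_n|(A+B)(p_n)|$. This is at most $d(p_n,o)/2$ for small $\lambda''$, because $A+B$ is Lipschitz uniformly in $\omega$. The iterates therefore never reach $o$, and so they cannot converge to it.

Both Theorem 3 and Example 1, with $\gamma_n=1/2$ and the whole manifold as constraint set, satisfy the hypotheses of [8, Theorem 2]. That theorem is therefore false as stated.

## 7 Concluding remarks

In pinched negative curvature, the Mann-type splitting method converges for small constant steps, although its forward map need not be nonexpansive. The worst-case admissible step has exact order $\alpha\Lambda^{-2/7}$ for large $\Lambda$, and examples of this order exist in dimension three with pinching arbitrarily close to one. The corrected method (15) uses the same evaluations of $A$ and $J^B_\lambda$, permits variable steps, and needs no bound on $\nabla R$.

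Our convergence theorems require $A$ to be inverse-strongly-monotone on the whole manifold. They do not cover spaces containing flat planes, such as the positive definite matrices. We have not optimized the constants, and we leave open the order of the admissible step on surfaces.
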